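# Try-once-discard scheduling of many noisy sensors: a transfer function and a sharp local stability test with communication delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear networked control system in which $N$ scalar sensors share one channel under the Try-Once-Discard (TOD) protocol. Delays may exceed the sampling interval $h$. The sensors carry independent Wiener noises, the TOD weights match the noise intensities, and the gain on each sensor is $O(1/N)$. Sampling is periodic, and $N\to\infty$ with $H=Nh$ fixed.

We prove that, for small signals and after an initial transient, TOD acts as the linear filter $\tanh\sqrt{sH/2}\big/\sqrt{sH/2}$. For a constant delay this gives a stability test that is necessary and sufficient, unless the rightmost characteristic roots lie on the imaginary axis. Stability means local input-to-state stability, with probability exponentially close to one, over a time exponential in $N$. For variable delays we obtain a sufficient condition.

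Near a generic delay margin, TOD admits asymptotically three times the sampling interval of a balanced Round-Robin protocol. For an unstable scalar plant with a moderate delay, a suitable gain makes the TOD loop stable for every $H$. This includes values of $H$ at which the same loop diverges under every schedule chosen independently of the noise.

## 1. Introduction

When the sensors of a Networked Control System (NCS) share a channel, a protocol decides which of them transmits. Round-Robin (RR) polls the nodes cyclically. Try-Once-Discard (TOD) serves the node whose output is farthest from its last transmitted value [1]. TOD is harder to implement, and its purpose is to make a slower network suffice. The basic question is whether it does so, and by how much.

Both protocols have been analysed with hybrid models [2, 3], discrete-time models [4] and time-delay models [5–7]. Liu, Fridman and Hetel [6] brought TOD into the time-delay approach, and so allowed delays longer than the sampling interval. These works give sufficient conditions, which do not settle the comparison. In the four-node example of [6] with zero minimal delay, the bound certified for TOD is half of the bound for RR. Moreover, RR has an exact linear description by ordered delays [5], and we know of no counterpart for TOD.

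The present paper finds this counterpart for large networks of noisy sensors. We take $N$ scalar sensors with independent Wiener noises, noise-matched TOD weights, gains of order $1/N$, and sampling period $H/N$. Any fixed positive delay then spans many sampling intervals, which is the situation opened by [6]. We show that for small signals, as $N\to\infty$, TOD has the transfer function

$$
\Theta(s)=\frac{\tanh\sqrt{sH/2}}{\sqrt{sH/2}} .\tag{1.1}
$$

The roots of one characteristic equation then decide local stability on exponentially long horizons. This holds for every plant with a stabilizing nominal gain and every constant delay, except in the borderline case of imaginary rightmost roots.

The function (1.1) describes a diffusion rather than a delay. Its mean lag is $H/6$, against $H/2$ for RR, and its phase lag stays below $50^\circ$. The first fact gives a factor of three near a generic delay margin. The second makes the advantage of TOD unbounded for some plants. In Example 2, TOD stabilizes a loop that diverges under every protocol once the noise is removed. No deterministic stability criterion can certify that loop.

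Several ingredients have precedents.

- The factor three appears for the variance of threshold sampling in [8].
- For a continuum of independent units with a *fixed* threshold, the response kernel of (1.1) and the constants $1/6$ and $1/2$ are known in the theory of sticky prices [9, 10]. A related response is known for populations of neurons [11].
- Vilk, Assaf and Meerson [12] give a hydrodynamic description of undriven Brownian particles in which the farthest one is reset.
- Tracking such a system through its radial distribution function follows [13]. The basis used in Appendix A.1 is due to Ionkin [14].

Our contribution is to prove that the finite, rank-based TOD rule realizes this filter under feedback. The error is superlinear in the signal and is controlled for exponentially long times, which is what the stability test requires.

**Notation.** $|\cdot|$ is the Euclidean norm, $\xi_+=\max\{\xi,0\}$, and $(\theta*x)(t)=\int_0^\infty\theta(s)x(t-s)\,ds$. Constants implied by $\lesssim$ and $O(\cdot)$ depend only on the fixed system data. Bounds on derivatives hold almost everywhere.

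## 2. Problem formulation

### 2.1 The NCS model

Consider the plant and the $N$ scalar measurements

$$
\dot x=Ax+Bu+D\omega,\qquad y_i(t)=C_ix(t)+w_i(t).\tag{2.1}
$$

The disturbance $\omega$ is deterministic, with $|\omega|\le\Delta$. The $w_i$ are independent standard Wiener processes, which model sensor drift. A sensor with noise $\sigma_iw_i$ is reduced to this form by dividing its output by $\sigma_i$. In the terms of [6], this amounts to the TOD weight $Q_i=\sigma_i^{-2}$.

One node $i_k$ transmits at each instant $s_k=kh$, $k\ge0$, where $h=H/N$. Let $\hat y_i(t)$ be the last value sent by node $i$ at or before time $t$, and put $e_i=y_i-\hat y_i$. Then $e_{i_k}(s_k)=0$, and between resets

$$
de_i=C_i\dot x\,dt+dw_i.\tag{2.2}
$$

The packet sent at $s_k$ arrives at $t_k=s_k+\eta_k$. The delays $\eta_k\in[\eta_m,\eta_M]$ are deterministic and nonnegative, and the sequence $t_k$ is nondecreasing. The control is

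$$
u(t)=\sum_{i=1}^NK_i\hat y_i(s_k),\qquad t\in[t_k,t_{k+1}).\tag{2.3}
$$

The rows $C_i$, the columns $K_i$ and the initial errors are deterministic and may depend on $N$. We assume that, for a fixed matrix $F$ and a fixed $L\ge1$,

$$
\sum_iK_iC_i=F,\quad |C_i|\le L,\quad |K_i|\le \frac LN,\quad |e_i(0^-)|\le L,\quad A+BF\ \text{is Hurwitz}.\tag{2.4}
$$

An example is least-squares fusion, $K_i=F(\sum_jC_j^TC_j)^{-1}C_i^T$, when $N^{-1}\sum_jC_j^TC_j$ is uniformly positive definite.

The network starts at time $0$, and the plant equation holds from a time $T_0\ge\eta_M$. On $[0,T_0]$ the state equals a deterministic Lipschitz function $\phi$, with norm $\|\phi\|=\|\phi\|_\infty+\|\dot\phi\|_\infty$. For $t<0$ we put $x(t)=x(0)$ and $w_i(t)=0$.

Even with a perfect network, the sensor drift moves the equilibrium to

$$
x_*(t)=-(A+BF)^{-1}B\nu(t),\qquad \nu=\sum_iK_iw_i .
$$

This offset has variance $O(t/N)$.

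### 2.2 Scheduling protocols and stability

Under **TOD**, $i_k$ is the smallest index that attains

$$
m_k=\max_i|e_i(s_k^-)|.
$$

Under **RR**, the nodes are polled cyclically in the order $1,\dots,N$. We call the order *balanced* if

$$
\max_{l\le N}\Big|\sum_{i\le l}K_iC_i-\frac lNF\Big|\to0\qquad(N\to\infty).
$$

Identical sensors with identical gains are always balanced.

**Definition 2.1.** The NCS is *locally $x$-ISS (input-to-state stable in $x$) for large $N$* if there are $\rho,\alpha,b>0$ with the following property. Let $\rho_0:=\|\phi\|+e^{-\alpha T_0}\le\rho$, $\Delta\le\rho$ and $\varepsilon>0$. Then there is $c>0$ such that, for all large $N$, with probability at least $1-e^{-cN}$,

$$
|x(t)-x_*(t)|\le b\big(\rho_0e^{-\alpha(t-T_0)}+\Delta\big)+\varepsilon,\qquad T_0\le t\le e^{cN}.
$$

The NCS is *unstable for large $N$* if, for $\omega=0$ and some $\rho>0$, there are arbitrarily small constant functions $\phi$ with the following property. For some $T_1>0$ and every sufficiently large $T_0$,

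$$
\mathbb P\{|x(T_0+T_1)|\ge\rho\}\to1\qquad(N\to\infty).
$$

The two properties exclude each other. The term $e^{-\alpha T_0}$ accounts for the initial transient of the protocol.

## 3. The transfer function of the TOD protocol

In this section the plant equation is not used. The input $x$ is any locally Lipschitz process adapted to the noise. Put $\lambda_j=j^2\pi^2/(2H)$ and

$$
\psi(t)=\sum_{j\ \mathrm{odd}}\frac{8}{j^2\pi^2}e^{-\lambda_jt},\qquad \theta=-\psi'.
$$

Then $\theta$ is a probability density. By the partial fraction expansion of $\tanh$, its Laplace transform is (1.1). Define

$$
r_k=\sum_iK_ie_i(s_k)-F\int_0^{s_k}\psi(s_k-s)\dot x(s)\,ds .
$$

Since $x-\psi*\dot x=\theta*x$, we have

$$
\sum_iK_i\hat y_i(s_k)=F(\theta*x)(s_k)+\nu(s_k)-r_k.\tag{3.1}
$$

Our aim is to show that $r_k$ is of higher order than $\dot x$.

By Brownian scaling we may take $H=1$, so $h=1/N$. Fix a small $\mu>0$ and set

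$$
\delta=\mu^{1/6},\qquad T=6\lceil b_0\log(1/\mu)\rceil ,
$$

where $b_0\ge1$ is an absolute constant chosen in Appendix A.3. Thus $e^{-T/2}\le\mu^3$. Fix a sampling instant $t\ge4T$, and assume for now that, surely,

$$
|\dot x|\le1\ \text{ on }[0,t-4T],\qquad |\dot x|\le\mu\ \text{ on }[t-4T,\infty).\tag{3.2}
$$

An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cN}$ for $N\ge N_0$. Here $c>0$ and $N_0$ may depend on $\mu$, but not on $t$ or $x$. This property survives intersections of polynomially many events. We write

$$
\langle g\rangle_s=h\sum_ig(e_i(s)),\qquad \langle\gamma g\rangle_s=h\sum_i\gamma_ig(e_i(s)).
$$

Besides Hoeffding's inequality, we use two standard bounds.

- If $Z$ is a centred $\Lambda$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{\lambda Z}\le e^{\lambda^2\Lambda^2/2}$.
- If $\mathcal M$ is a continuous local martingale starting at zero, then $\mathbb P\{\sup|\mathcal M|>a,\ [\mathcal M]\le v\}\le2e^{-a^2/(2v)}$.

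The first lemma shows that TOD creates its own threshold. Most resets occur near $\pm1$, and the errors follow the density $p_*(\xi)=(1-|\xi|)_+$.

**Lemma 3.1.** *Under TOD and (3.2), the following hold w.o.p. for all $s\in[t-2T,t]$, all unit intervals $I\subset[t-2T,t]$ and all even Lipschitz functions $g$:*

$$
\big\langle(|\xi|-1)_+^2\big\rangle_s\lesssim\delta^2,\qquad
h\sum_{s_k\in I}(m_k-1)^2\lesssim\delta^2,\qquad
\Big|\langle g\rangle_s-\int gp_*\Big|\lesssim\delta\operatorname{Lip}(g).\tag{3.3}
$$

**Proof.** *Step 1: the profile.* For $e\in\mathbb R^N$ and $\xi\ge0$, put

$$
U_e(\xi)=h\,\#\{i:|e_i|>\xi\},\qquad U_*(\xi)=(1-\xi)_+^2 .
$$

Consider the Lyapunov function $V(e)=\|U_e-U_*\|^2$, with the norm of $L^2(0,\infty)$. Since $|U_e-U_*|\le1$,

$$
|V(e)-V(e')|\le2h\sum_i|e_i-e_i'|\le2\sqrt h\,|e-e'|.\tag{3.4}
$$

Let $e^+$ be the vector $e$ after a TOD reset, and let $m=\max_i|e_i|$. We claim that

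$$
\mathbb EV(e^++w(h))\le\frac{V(e)}{1+h}+O(h^{3/2}).\tag{3.5}
$$

Let $P_s$ be the semigroup of $\frac12\partial_\xi^2$ on $(0,\infty)$ with the Dirichlet condition, and let $\chi_a$ be the indicator of $(0,a)$. We have

$$
U_{e^+}=U_e-h\chi_m,\qquad 1-\mathbb EU_{e^++w(h)}=P_h(1-U_{e^+}),\qquad \tfrac12(1-U_*)''=-\chi_1 .
$$

Therefore

$$
\mathbb EU_{e^++w(h)}-U_*=P_hZ+\int_0^h(P_s-P_h)\chi_1\,ds,\qquad Z=U_e-U_*+h(\chi_1-\chi_m).
$$

The integral has $L^1$ norm $O(h^{3/2})$, and the other two functions are bounded by $2$. By independence of the nodes,

$$
\int_0^\infty\operatorname{Var}U_{e^++w(h)}(\xi)\,d\xi\le h^2\sum_i\mathbb E|w_i(h)|\le h^{3/2}.
$$

So the left side of (3.5) is at most $\|P_hZ\|^2+O(h^{3/2})$.

Let $q=1$ on $(0,1)$ and $q=1+h$ on $(1,\infty)$. If $m\le1$, then $Z=h-U_*$ on $(m,1)$. If $m>1$, then $0\le Z\le(1-h)U_e$ on $(1,m)$. Elsewhere $Z=U_e-U_*$, which vanishes beyond $\max\{m,1\}$. In both cases

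$$
\|q^{1/2}Z\|^2\le V(e)+h^2 .
$$

For $v\in L^2$ and $\bar v=P_hv$, the sine transform and the condition $\bar v(0)=0$ give

$$
\|v\|^2\ge\|\bar v\|^2+h\|\bar v'\|^2\ge\|\bar v\|^2+h\int_0^1\bar v^2=(1+h)\|q^{-1/2}\bar v\|^2 .
$$

Thus $q^{-1/2}P_h$ and its adjoint $P_hq^{-1/2}$ have squared norm at most $1/(1+h)$. This proves (3.5).

Put $V_k=V(e(s_k^-))$. By (2.2), (3.4) and (3.5),

$$
V_{k+1}\le\frac{V_k}{1+h}+O(h^{3/2})+2L\int_{s_k}^{s_{k+1}}|\dot x|+\zeta_k .
$$

Here $\zeta_k$ is $V(e(s_k)+w(s_{k+1})-w(s_k))$ minus its conditional mean given the past up to $s_k$. Its conditional moment generating function is at most $e^{2\lambda^2h^2}$. Each discounted sum $\sum_{j\le k}(1+h)^{j-k}\zeta_j$ is therefore sub-Gaussian with variance parameter $O(h)$, and is at most $\mu$ w.o.p. Iterating and using (3.2), we get $V_k\lesssim\mu$ for $s_k\in[t-3T,t]$.

The function $U_e$ is monotone with values in $[0,1]$, and $U_*$ is 2-Lipschitz with $U_*(0)=1$. If they differ by $d$ at a point, they differ by at least $d/2$ on an adjacent interval of length $d/4$. Writing $U_k=U_{e(s_k^-)}$, we obtain

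$$
\sup|U_k-U_*|\lesssim\mu^{1/3}=\delta^2,\qquad s_k\in[t-3T,t].\tag{3.6}
$$

At $\xi=m_k$ this gives $(1-m_k)_+^2\lesssim\delta^2$.

*Step 2: the overshoot.* Let $G(e)=h\sum_i(|e_i|-1)_+^2$ and $W=\sqrt{1+G}$. The function $W$ is $\sqrt h$-Lipschitz. Itô's formula and Chebyshev's inequality give

$$
\mathbb EG(e^++w(h))\le G(e)-h(m-1)_+^2+hU_e(1-\delta^2)+h^2\delta^{-4}.
$$

By concavity of the square root, $W_k=W(e(s_k^-))$ satisfies

$$
W_{k+1}\le W_k-\frac{h(m_k-1)_+^2}{2W_k}+hU_k(1-\delta^2)+h^2\delta^{-4}+L\int_{s_k}^{s_{k+1}}|\dot x|+\zeta_k',\tag{3.7}
$$

where $\zeta_k'$ obeys the same conditional bound as $\zeta_k$.

Since $(m_k-1)_+^2\ge W_k^2-1\ge W_k(W_k-1)$, this recursion contracts $W_k-1$ by the factor $1-h/2$. The quantity $U_k(1-\delta^2)$ is always at most $1$, and by (3.6) it is $O(\delta^2)$ on $[t-3T,t]$. As in Step 1, w.o.p. $W_k-1\lesssim\delta^2$ on $[t-2T,t]$.

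Summing (3.7) over $s_k\in I$ now gives $h\sum_{s_k\in I}(m_k-1)_+^2\lesssim\delta^2$ w.o.p. With Step 1, this proves the second bound in (3.3).

*Step 3: intermediate times.* A reset does not increase $G$, and it changes $U_e$ by at most $h$. W.o.p. no $e_i$ moves by more than $\mu$ between consecutive sampling instants in the window. Hence $G(e(s))\lesssim\delta^2$, which is the first bound.

Since $\int_1^\infty U_e\le\sqrt{G(e)}$, we also get $\|U_{e(s)}-U_*\|_{L^1}\lesssim\delta$. The third bound follows from

$$
\langle g\rangle_s-\int gp_*=\int_0^\infty g'\,(U_{e(s)}-U_*).\qquad\blacksquare
$$

The error $\delta$ in this lemma is much larger than the signal $\mu$. The next lemma, proved in Appendix A, gains a further factor of almost $\mu$ from cancellation between the signs of the errors.

**Lemma 3.2.** *Under TOD and (3.2), with $\mu$ small enough and $t=s_k$, w.o.p. $|r_k|\le\mu^{1+1/120}$.*

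We now drop the assumption (3.2) and return to general $H$.

**Theorem 3.3.** *Assume (2.4) and the TOD protocol. There are $\alpha,\beta,\mu_0>0$ such that, for every $\varepsilon>0$, there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, let $x$ be locally Lipschitz and adapted, and put*

$$
M(t)=\max\Big\{e^{-\alpha t},\ \operatorname*{ess\,sup}_{s\le t}e^{-\alpha(t-s)}|\dot x(s)|\Big\}.
$$

*With probability at least $1-e^{-cN}$, the remainder in (3.1) satisfies*

$$
|r_k|\le M(s_k)^{1+\beta}+\varepsilon\tag{3.8}
$$

*at every $s_k\le e^{cN}$ for which $e^{-\alpha s_k}\le\mu_0$ and $|\dot x|\le\mu_0$ on $[0,s_k]$.*

**Proof.** Take $H=1$. Choose $\alpha$ so that $e^{4\alpha T}\le\mu^{-1/240}$ for all small $\mu$. For $t=s_k$, consider the event that $|\dot x|\le1$ on $[0,t]$ and $M(t)\le\mu^{1+1/240}$. On this event $t\ge4T$, and (3.2) holds up to time $t$.

Replace $\dot x(s)$ by zero whenever it violates (3.2). The new input is adapted, and on the above event it yields the same $r_k$. Lemma 3.2 applies to it.

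Use this for all $s_k\le e^{cN}$ and for the finitely many $\mu$ with $\mu^{1+1/240}=2^{-l}$, $l_0\le l\le l_1$. Here $l_0$ is a large constant and $2^{-l_1}\le\varepsilon$. For small $c$, a union bound gives

$$
|r_k|\le(2M(s_k))^{242/241}+\varepsilon
$$

whenever $M(s_k)\le2^{-l_0}$ and $|\dot x|\le1$ on $[0,s_k]$. Take $\beta=1/300$ and $\mu_0$ small. This absorbs the constant factors, including those that arise from undoing the scaling. ∎

## 4. ISS under the TOD protocol

Formula (3.1) leads to the linear time-delay model

$$
\dot z(t)=Az(t)+BF(\theta*z)(t-\eta(t))+d(t).\tag{4.1}
$$

**Lemma 4.1.** *Assume (2.4). Suppose there are $b_1,\alpha_1>0$ such that, for every measurable $\eta(t)\in[\eta_m,\eta_M]$, every bounded continuous history and every locally bounded $d$, the solution of (4.1) satisfies*

$$
|z(t)|\le b_1e^{-\alpha_1t}\sup_{s\le0}|z(s)|+b_1\operatorname*{ess\,sup}_{0\le s\le t}e^{-\alpha_1(t-s)}|d(s)|,\qquad t\ge0.\tag{4.2}
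$$

*Then the NCS under TOD is locally $x$-ISS for large $N$.*

**Proof.** Theorem 3.3 remains true if $\alpha$ is decreased, so let $\alpha\le\min\{\alpha_1,\lambda_1/2\}$. We may assume $\varepsilon\le\rho$. Put

$$
p(t)=\rho_0e^{-\alpha(t-T_0)_+}+\Delta+\varepsilon .
$$

Then $p\le3\rho$, and $p(s)\le e^{\alpha(t-s)}p(t)$ for $s\le t$.

The process $\nu$ is a Wiener process with covariance $O(1/N)$ per unit time. For small $c$ and large $N$, the following therefore hold together up to time $2e^{cN}$, with probability at least $1-e^{-cN}$:

- the conclusion of Theorem 3.3;
- $|\nu|\le\varepsilon$ on $[0,T_0]$;
- $|\nu(s)-\nu(s')|\le\varepsilon$ whenever $|s-s'|\le1$.

We work on this event.

Let $\bar x(t)=\int_{t-1}^tx_*(s)\,ds$ and $z=x-\bar x$. Then $|\dot{\bar x}|+|\bar x-x_*|\lesssim\varepsilon$. By (3.1) and the identity $(A+BF)x_*+B\nu=0$, for $t\ge T_0$ in $[t_j,t_{j+1})$ we have

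$$
\dot z(t)=Az(t)+BF(\theta*z)(s_j)+D\omega-Br_j+O(\varepsilon).
$$

We write this in the form (4.1) with $\eta(t)=\min\{t-s_j,\eta_M\}$. This moves the argument of $\theta*z$ by at most $h$.

Let $\Lambda_k$ be the least constant with $|z|+|\dot z|\le\Lambda_kp$ up to time $\max\{t_k,T_0\}$. It is finite, and $\Lambda_0\lesssim1$. For $j\le k$ and $t\ge T_0$ in $[t_j,t_{j+1})$, the inequalities $s_j\le t_k$ and $t-s_j\le\eta_M+h$ give

$$
M(s_j)\lesssim(1+\Lambda_k)p(t).
$$

If $(1+\Lambda_k)\rho$ is small enough, (3.8) applies. Then on $[T_0,t_{k+1})$,

$$
|d|\lesssim\big[1+(1+\Lambda_k)^{1+\beta}\rho^\beta+h\Lambda_{k+1}\big]p .
$$

Now (4.2) bounds $z$. Equation (4.1) then bounds $\dot z$, because $\int_0^\infty\theta(s)e^{\alpha s}ds<\infty$. So, for a constant $b_2\ge\Lambda_0$,

$$
\Lambda_{k+1}\le b_2\big[1+(1+\Lambda_k)^{1+\beta}\rho^\beta+h\Lambda_{k+1}\big].
$$

For small $\rho$ and $b_2h\le1/2$, induction gives $\Lambda_k\le4b_2$ throughout the horizon. Hence $|x-x_*|\lesssim p$. It remains to replace $\varepsilon$ by a constant multiple. ∎

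For a constant delay the resulting test is sharp.

**Theorem 4.2.** *Assume (2.4), the TOD protocol and $\eta_k\equiv\eta$. Consider the equation*

$$
\det\Big(sI-A-BFe^{-s\eta}\,\frac{\tanh\sqrt{sH/2}}{\sqrt{sH/2}}\Big)=0.\tag{4.3}
$$

1. *If (4.3) has no root with $\operatorname{Re}s\ge0$, the NCS is locally $x$-ISS for large $N$.*
2. *If (4.3) has a root with $\operatorname{Re}s>0$, the NCS is unstable for large $N$.*

**Proof.** We use the Paley–Wiener theorem for Volterra equations [15, Chapter 3]. Let $\varpi$ be a finite matrix measure on $[0,\infty)$ with $\det(sI-\hat\varpi(s))\ne0$ for $\operatorname{Re}s\ge0$. Then the solution of $\dot X=\varpi*X$, with $X(0)=I$ and zero history, is integrable together with its derivative, and hence bounded.

Let $X$ be the fundamental matrix of (4.1). Applying this theorem to $e^{-\gamma t}X(t)$ gives

$$
|X(t)|\lesssim e^{\gamma t}\quad\text{if }\gamma>-\lambda_1\text{ and (4.3) has no root with }\operatorname{Re}s\ge\gamma.\tag{4.4}
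$$

The half-plane $\operatorname{Re}s\ge-\lambda_1/2$ contains only finitely many roots. So in case 1, (4.4) holds with some $\gamma<0$. The history enters (4.1) as an input of size $O(e^{-\lambda_1t})\sup_{s\le0}|z(s)|$. Variation of constants gives (4.2), and Lemma 4.1 applies.

Case 2 is proved in Appendix B. ∎

## 5. ISS under the RR protocol

**Theorem 5.1.** *Assume (2.4) and a balanced RR protocol. Theorem 3.3, Lemma 4.1 and Theorem 4.2 hold with $\psi(t)=(1-t/H)_+$, that is, with $\Theta$ replaced by*

$$
\Theta_{\rm RR}(s)=\frac{1-e^{-sH}}{sH}.
$$

**Proof.** At $s_k\ge H$, the ages $\tau_i$ of the held values are $0,h,\dots,(N-1)h$, and

$$
\sum_iK_ie_i(s_k)=\int_0^H\sum_{\tau_i>\tau}K_iC_i\,\dot x(s_k-\tau)\,d\tau+\sum_iK_i\big[w_i(s_k)-w_i(s_k-\tau_i)\big].
$$

The set $\{i:\tau_i>\tau\}$ is a cyclic interval. By balance, the sum of $K_iC_i$ over it is $(1-\tau/H)F+o(1)$, uniformly. The last term is centred Gaussian with variance $O(1/N)$.

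This gives (3.8), with $\mu_0$ so small that $e^{-\alpha s_k}\le\mu_0$ forces $s_k\ge H$. The other two proofs use only (3.8) and the exponential tail of $\theta$. ∎

The two protocols can now be compared for a general plant whose delay is close to the largest tolerable value.

**Corollary 5.2.** *Assume (2.4) and a constant delay $\eta$. Suppose that, at $\eta=\eta_*$, the only zeros of $\det(sI-A-BFe^{-s\eta})$ with $\operatorname{Re}s\ge0$ form a simple imaginary pair. Suppose also that this pair moves to the right with nonzero speed as $\eta$ increases.*

*Then, near $(\eta,H)=(\eta_*,0)$, the NCS is locally $x$-ISS for large $N$ if $H<H_*(\eta)$, and unstable for large $N$ if $H>H_*(\eta)$. The boundary is*

$$
H_*(\eta)=\begin{cases}6(\eta_*-\eta)+O((\eta_*-\eta)^2)&\text{under TOD},\\[2pt] 2(\eta_*-\eta)+O((\eta_*-\eta)^2)&\text{under balanced RR}.\end{cases}
$$

**Proof.** Both filters have modulus at most one for $\operatorname{Re}s\ge0$, so the roots there stay bounded. By Rouché's theorem, only the continuation of the critical pair matters.

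Both filters are analytic in $sH$ near zero, with

$$
\Theta=1-sH/6+\cdots,\qquad \Theta_{\rm RR}=1-sH/2+\cdots.
$$

At $(\eta_*,0)$ the critical root therefore satisfies $\partial_Hs=\frac16\partial_\eta s$ under TOD and $\partial_Hs=\frac12\partial_\eta s$ under RR. Apply the implicit function theorem to its real part. ∎

## 6. Examples

Both examples use identical sensors, with $C_i=1$ and $K_i=-g/N$. They rely on the bounds

$$
|\arg\Theta(s)|<\frac{5\pi}{18},\qquad|\Theta(s)|^2\le\frac{14}{3H|s|},\qquad \operatorname{Re}s\ge0,\ s\ne0.\tag{6.1}
$$

To check them, write $\sqrt{sH/2}=p+\mathrm iq$. By symmetry we may take $0\le q\le p$. Then

$$
\arg\Theta=\arctan\frac{\sin2q}{\sinh2p}-\arctan\frac qp,\qquad
|\tanh(p+\mathrm iq)|^2=\frac{\cosh2p-\cos2q}{\cosh2p+\cos2q}.
$$

The argument is nonpositive. Since $\sin2q<0$ forces $2p>\pi$, it is at least $-\pi/4-1/\sinh\pi>-5\pi/18$. Since $\cos2q<0$ forces $\cosh2p>5/2$, the last ratio is at most $7/3$.

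### 6.1 Example 1: an integrator

Let $\dot x=u$ and $g>0$. Equation (4.3) becomes $s+ge^{-s\eta}\Theta(s)=0$. Suppose that

$$
H\ge14g^2\eta^3 .
$$

By (6.1), a root with $\operatorname{Re}s\ge0$ would satisfy $|s|\eta\le3^{-1/3}<2\pi/9$. Then $e^{-s\eta}\Theta(s)$ would have positive real part, which contradicts the equation. So the TOD loop is locally $x$-ISS for large $N$. For $\eta=0$ this holds for *every* $g$ and $H$.

Under RR with $\eta=0$, imaginary roots occur exactly when $gH=(2l+1)^2\pi^2/2$, $l\ge0$. All of them cross to the right as $g$ increases, because the phase of $\Theta_{\rm RR}(s)/s$ decreases along the imaginary axis. So RR is unstable for $gH>\pi^2/2$. The admissible range of $Nh$ is bounded under RR and unbounded under TOD.

### 6.2 Example 2: an unstable plant

Let $\dot x=ax+u$, with $a>0$ and $a\eta\le1/8$. For any $H>0$, put

$$
\Omega_c=\tfrac52a,\qquad g=\frac{|\mathrm i\Omega_c-a|}{|\Theta(\mathrm i\Omega_c)|}>a,\qquad \mathcal L(s)=\frac{ge^{-s\eta}\Theta(s)}{s-a}.
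$$

The product formula

$$
\Theta(s)=\prod_{l\ge1}\frac{1+s/\lambda_{2l}}{1+s/\lambda_{2l-1}}
$$

shows that $|\mathcal L(\mathrm i\Omega)|$ decreases for $\Omega>0$. It equals one only at $\Omega_c$. The continuous phase starts from $-\pi$, and at $\Omega_c$ it lies in $(-\pi,-\pi/2)$, because

$$
\arctan\tfrac52-\tfrac5{16}-\tfrac{5\pi}{18}>0 .
$$

The Nyquist curve thus encircles $-1$ once counterclockwise. By Theorem 4.2, the TOD loop is locally $x$-ISS for large $N$, whatever the value of $H$.

Now let $aH\ge200$. Then $g\le3.1a\sqrt{aH}$, so $4g<a^2H$. Keep this gain, and take $\hat y_i(0^-)=0$ and $\phi(t)=x_0e^{a(t-T_0)}$, with $x_0>0$ arbitrarily small.

First remove the noise and allow any schedule. If $\dot x\ge ax/2$ up to time $s_k$, then

$$
0\le\sum_i\hat y_i(s_k)\le\sum_{j\le k}x(s_j)\le\Big(1+\frac2{ah}\Big)x(s_k).
$$

For large $N$ this gives, on $[t_k,t_{k+1})$,

$$
|u|\le\Big(\frac gN+\frac{2g}{aH}\Big)x(s_k)<\frac a2x(s_k).
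$$

By induction, $\dot x\ge ax/2$ for all time. So without noise *every* protocol diverges, including TOD.

Now restore the noise, and let the schedule be independent of it. Given the schedule, the system is linear, and the noise adds an input of variance at most $g^2t/N$. By Gronwall's inequality, its effect on bounded time intervals tends to zero in probability. The state therefore leaves any fixed ball with probability tending to one.

For small $x_0$ and large $T_0$, TOD with noisy sensors stabilizes these same initial data in the sense of Definition 2.1. The reason is that the noise keeps some errors close to each of the levels $\pm\sqrt H$. A small common drift then changes which sign is transmitted, and so moves the fused value quickly.

## 7. Conclusions

For many scalar sensors with independent Wiener noises, matched weights and periodic sampling, TOD has the small-signal transfer function (1.1). With a constant delay, local stability on exponentially long horizons is decided by (4.3), apart from the borderline case. This determines how much TOD gains over balanced RR in this setting.

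The results are asymptotic, and the proofs give no practical values for the radius $\rho$ or for the required $N$. Nothing is claimed for large states or infinite horizons. Vector-valued nodes, other weights, stationary noise and variable sampling intervals are not covered.

## Appendix A. Proof of Lemma 3.2

Throughout, $H=1$ and (3.2) holds. All estimates are made on the event (3.3), intersected with further events that hold w.o.p.

### A.1 Weighted averages

Let $\gamma_i=O(1)$ be deterministic, with $\sum_i\gamma_i=0$. We show that, w.o.p.,

$$
|\langle\gamma\cos j\pi\xi\rangle_s|\lesssim j\delta^{1/3},\qquad s\in[t-T,t],\ j\ge1.\tag{A.1}
$$

For $1\le l\le R=\lceil\delta^{-2/3}\rceil$, let $g_l=\cos2\pi l\xi$ and $\tilde g_l=\xi\sin2\pi l\xi$. Each of these even functions $g$ satisfies

$$
|g(\xi)-g(0)|\lesssim l\,\big||\xi|-1\big|,\qquad|g'(\xi)|\lesssim l(1+|\xi|).\tag{A.2}
$$

By Itô's formula, $X_l=(\langle\gamma g_l\rangle,\langle\gamma\tilde g_l\rangle)^T$ obeys, on $[t-2T,t]$,

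$$
dX_l=\mathcal A_lX_l\,ds+dQ_l+d\mathcal M_l,\qquad
\mathcal A_l=\begin{bmatrix}-2\pi^2l^2&0\\2\pi l&-2\pi^2l^2\end{bmatrix}.
$$

The process $Q_l$ collects the resets and the drift due to $\dot x$. By (3.3) and (A.2), its variation on a unit interval is $O(l\delta)$. The martingale $\mathcal M_l$ has quadratic variation $O(l^2Th)$, so $\sup|\mathcal M_l|\le\mu$ w.o.p.

We also have $|X_l(t-2T)|\lesssim1$, $\|e^{\mathcal A_l\tau}\|\lesssim e^{-\tau}$ and $\int_0^\infty\|\mathcal A_le^{\mathcal A_l\tau}\|\,d\tau\lesssim1$. Variation of constants, with integration by parts in the martingale term, gives $|X_l|\lesssim l\delta$ on $[t-T,t]$.

Now let $g=\cos j\pi\xi$. On $[0,1]$ write

$$
g=g^{\rm s}+\xi g^{\rm a},\qquad g^{\rm a}(\xi)=g(\xi)-g(1-\xi).
$$

Then $g^{\rm a}$ is antisymmetric and $g^{\rm s}$ is symmetric about $1/2$, and both have variation $O(j)$. Their Fourier series of period one are a sine series and a cosine series, respectively, with coefficients $O(j/l)$.

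Truncate both series at $l=R$. This gives a combination $\bar g$ of the functions $1,g_l,\tilde g_l$ such that

$$
|\langle\gamma\bar g\rangle_s|\lesssim jR\delta,\qquad\int_{-1}^1|g-\bar g|\lesssim jR^{-1/2}.
$$

The even function $|g-\bar g|$ is $O(jR)$-Lipschitz on $[-1,1]$. Outside this interval, by (A.2), it exceeds its value at $1$ by at most $O(jR)(|\xi|-1)$. Hence (3.3) gives

$$
\langle|g-\bar g|\rangle_s\lesssim jR^{-1/2}+jR\delta .
$$

This proves (A.1).

### A.2 The main term

Fix a component of the control. Let $\kappa_i$ be that component of $NK_i$, and let $F_0=h\sum_i\kappa_iC_i$ be the corresponding row of $F$. With $J=\lceil\delta^{-1/9}\rceil$, put

$$
f(\tau,\xi)=\sum_{j=1}^J\frac{2(-1)^{j+1}}{j\pi}e^{-\lambda_j\tau}\sin j\pi\xi,\qquad\varrho(\xi)=\xi-f(0,\xi).
$$

Both functions are odd in $\xi$. Moreover,

$$
f_\tau=\tfrac12f_{\xi\xi},\qquad f(\tau,\pm1)=0,\qquad|f|+|f_\xi|\lesssim Je^{-\tau},\qquad\int_{-1}^1\varrho^2\lesssim J^{-1}.
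$$

Apply Itô's formula to $\langle\kappa f(t-s,\cdot)\rangle_s$ on $(t-T,t]$. The initial term is $O(Je^{-T})$, and the martingale has quadratic variation $O(J^2h)$. So, w.o.p.,

$$
\langle\kappa\xi\rangle_t=\int_{t-T}^t\langle\kappa Cf_\xi(t-s,\cdot)\rangle_s\,\dot x(s)\,ds+S+O(\mu^2),\tag{A.3}
$$

where

$$
S=\langle\kappa\varrho\rangle_t-h\sum_{t-T<s_l\le t}\kappa_{i_l}f\big(t-s_l,e_{i_l}(s_l^-)\big).
$$

The integral $\int p_*\cos j\pi\xi$ equals $4/(j\pi)^2$ for odd $j$ and $0$ for even $j$. Use (3.3), and apply (A.1) to the entries of $\kappa_iC_i-F_0$. This yields

$$
\langle\kappa Cf_\xi(\tau,\cdot)\rangle_s=F_0\psi(\tau)+O\big(e^{-\tau}(J^{-1}+J^2\delta^{1/3})\big).
$$

Also $\int_0^{t-T}\psi(t-s)|\dot x(s)|\,ds\lesssim e^{-T}$. Hence the chosen component of $r_k$ equals

$$
S+O(\mu\delta^{1/9}).\tag{A.4}
$$

To estimate $S$, cut the path of each $e_i$ on $[t-T,t]$ at its resets, and call the pieces *lives*. The $N$ lives that start at $t-T$ are *old*. Those that start at a reset in $(t-T,t]$ are *new*.

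Each life $\ell$ contributes exactly one term to $S=h\sum_\ell S_\ell$. That term is an odd function of the final value of the life. By (3.3),

$$
h\sum_{t-T<s_l\le t} f(t-s_l,m_l)^2\lesssim J^2\delta^2,\qquad\langle\varrho^2\rangle_t\lesssim J^{-1}+J^2\delta .
$$

For the second bound we used $\varrho(\xi)^2\lesssim\varrho(\min\{|\xi|,1\})^2+J^2(|\xi|-1)_+^2$, where the first function on the right is $O(J^2)$-Lipschitz. Therefore, w.o.p.,

$$
h\sum_\ell S_\ell^2\le\sigma^2,\tag{A.5}
$$

where $\sigma$ is a fixed constant multiple of $\delta^{1/18}$.

### A.3 Old lives

Old lives that end by time $t-T/2$ contribute $O(Je^{-T/2})=O(\mu^2)$ to $S$. We show that the others are rare.

By (3.3), for small $\mu$ every unit interval in the window contains a sampling instant with $m_l\le2$. Suppose node $i$ is not reset in a block $(a,a+3]$. Then (2.2) gives

$$
|w_i(s')-w_i(s)|\le5\quad\text{for some }s\in[a,a+1],\ s'\in[a+2,a+3].
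$$

This last event has a fixed probability $q_0<1$. Such events are independent for different nodes and for disjoint blocks.

The interval $(t-T,t-T/2]$ consists of $T/6$ blocks. Choose $b_0=\max\{1,5/\log(1/q_0)\}$, so that $q_0^{T/6}\le\mu^5$. By Hoeffding's inequality, w.o.p. at most $\mu^4N$ old lives last beyond $t-T/2$. By (A.5) and the Cauchy–Schwarz inequality, they contribute at most $\sigma\mu^2$ to $S$.

### A.4 New lives

Let $\mathcal B$ be the event that (A.5) holds and

$$
\Big|h\sum_{\ell\ \rm new}S_\ell\Big|>2L\sigma\mu\sqrt T .
$$

By Girsanov's theorem, there is a measure $\tilde{\mathbb P}$ under which the increments of $y_i=C_ix+w_i$ on $[t-T,t]$ form a standard $N$-dimensional Wiener process, independent of the past. By (3.2),

$$
\tilde{\mathbb E}\,(d\mathbb P/d\tilde{\mathbb P})^2\le e^{NL^2\mu^2T}.
$$

Fix a sign for each $s_l\in(t-T,t]$. During the life that starts at $s_l$, multiply the increments of $y_{i_l}$ by this sign. The multipliers are predictable. By Lévy's characterization, the result is again a Wiener process under $\tilde{\mathbb P}$, independent of the past.

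Drive TOD by this new process, starting from the same $e(t-T)$. Since new lives start at zero, each is simply multiplied by its sign. Since TOD sees only absolute values, the schedule does not change.

So, under $\tilde{\mathbb P}$, the joint law of the $S_\ell$ is invariant under sign changes of the new terms. Hoeffding's inequality, applied conditionally on all the absolute values, gives

$$
\tilde{\mathbb P}(\mathcal B)\le2e^{-2NL^2\mu^2T}.
$$

By the Cauchy–Schwarz inequality, $\mathbb P(\mathcal B)\le\sqrt2\,e^{-NL^2\mu^2T/2}$.

Together with A.3, this shows that w.o.p.

$$
|S|\lesssim\mu\delta^{1/18}\sqrt T\lesssim\mu^{1+1/108}\sqrt{\log(1/\mu)}.
$$

For small $\mu$, the lemma follows from (A.4). ∎

## Appendix B. Proof of Theorem 4.2, case 2

Let $\gamma_0>0$ be the largest real part of a root of (4.3). Choose

$$
0<\gamma<\gamma_0<\gamma'<(1+\beta)\gamma .
$$

By (4.4), $|X(t)|\lesssim e^{\gamma't}$. On the other hand, $e^{-\gamma t}X(t)$ is unbounded, because the Laplace transform of $X$ has a pole with real part $\gamma_0$.

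Measure time from $T_0$. Let $z$ solve (4.1) with $d=0$ and constant history $x_0$. Then $\dot z=X(t)(A+BF)x_0$. Since $A+BF$ is invertible, some $x_0$ makes $e^{-\gamma t}\dot z$ unbounded on $t\ge0$. By (4.1), the same is true of $e^{-\gamma t}z$.

So there are arbitrarily large $T_1$ at which $e^{-\gamma t}|z(t)|$ attains its maximum over $[0,T_1]$. Fix such a $T_1$, rescale $x_0$ so that $|z(T_1)|=2\rho$, and put

$$
p(t)=2\rho\,e^{-\gamma(T_1-t_+)} .
$$

Then $|z|\le p$ and $|\dot z|\lesssim p$ up to time $T_1$. In particular $|x_0|\le p(0)$, which is arbitrarily small when $T_1$ is large.

Take $\phi\equiv x_0$, $\varepsilon=p(0)^{1+\beta}$, and any $T_0\ge\eta$ with $e^{-\alpha T_0}\le p(0)$. With probability tending to one, the conclusion of Theorem 3.3 holds and $|\nu|\le\varepsilon$ on the finite horizon considered.

The difference $v=x-z$ has zero history. It solves (4.1) with

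$$
d(t)=B\nu(s_k)-Br_k+BF\big[(\theta*x)(s_k)-(\theta*x)(t-\eta)\big],\qquad t\in[t_k,t_{k+1}).
$$

Let $\Lambda_k$ be the least constant with $|v|+|\dot v|\le\Lambda_kp$ up to time $\min\{t_k,T_1\}$. Initially $\Lambda_k=0$.

Suppose that $\Lambda_k\le1/2$ and that $\rho$ is small. Since $p$ is nondecreasing, (3.8) gives

$$
|d|\lesssim p^{1+\beta}+h(1+\Lambda_{k+1})p
$$

up to time $\min\{t_{k+1},T_1\}$. Variation of constants and the inequality $\gamma'<(1+\beta)\gamma$ then yield

$$
\Lambda_{k+1}\lesssim\rho^\beta+he^{\gamma'T_1}(1+\Lambda_{k+1}).
$$

Choose $\rho$ small, independently of $T_1$, and then take $N$ large. This gives $\Lambda_{k+1}\le1/2$. By induction $|v(T_1)|\le\rho$, and therefore $|x(T_1)|\ge\rho$. ∎
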